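\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathsf{TestError}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ks}{\kappa_\star}
\newcommand{\ws}{w_\star}
\newcommand{\tC}{\widetilde{C}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{How Should Importance Weights Be Chosen\\ for Interpolating Classifiers?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance weights influence an interpolating classifier when the training loss has a polynomial tail. Wang, Chatterji, Haque and Hashimoto proved that this corrects label shift between two sub-Gaussian clusters, provided that the loss decays as $1/z$, the weight is the cube of the imbalance ratio $\tau$, and the dimension $d$ is at least cubic in the sample size $n$. \emph{Which weights are best, and how well do they perform?} We determine the test margins of the learned classifier for every tail exponent $\alpha$ and every weight, with constants that depend on neither. Our only condition on the size of the problem is $\|\mu\|^2+d/n\gtrsim\log(2+n/d)$, where $\|\mu\|$ is the norm of the cluster centers. It allows $n\gg d$, and for Gaussian clusters it is necessary, up to a constant, for an accurate interpolator to exist. For Gaussian clusters we find the error exponent with its exact constant. The weight $\tau\rho^{\alpha+1}$, where $\rho\in[1,\tau]$ is an explicit effective imbalance, attains the minimax exponent among all algorithms that output a hyperplane through the origin. The cubic weight is a limiting case of this rule and can be far from optimal elsewhere.
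\end{abstract}

\section{Introduction}
When a class is rarer in training than at test time, the standard remedy is to give its examples more weight in the loss. With the logistic loss and separable data this remedy eventually has no effect, because gradient descent approaches the maximum margin direction whatever the weights are \cite{BL19,SHN18,XYR21}. Wang, Chatterji, Haque and Hashimoto \cite{WCHH22} showed that the weights regain their influence if the loss decays polynomially.

Their main theorem concerns two sub-Gaussian clusters in $\R^d$ with orthogonal centers of norm $\|\mu\|$, and $n$ training points with class ratio $\tau$. It assumes that $n\ge C\log(1/\delta)$ and
\begin{equation}\label{e:old}
\|\mu\|^2\ge Cn^2\log(n/\delta),\qquad d\ge Cn\|\mu\|^2 .
\end{equation}
If the loss decays as $1/z$ and the minority class has weight $w\in[\tau^3/2,2\tau^3]$, then with probability $1-\delta$ the test error is at most $\exp(-cn\|\mu\|^4/(\tau d))$. Lai and Muthukumar \cite{LM24} later found the exponent of a related cost-sensitive interpolator up to constant factors, for Gaussian clusters with $\|\mu\|^2\ge Cn\log(n/\delta)$ and $d\ge Cn\|\mu\|^2$.

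Both results require nearly orthogonal training points. Neither identifies the constant in the exponent or rules out a better algorithm. In this paper we remove the near-orthogonality, identify the constant, and prove a matching lower bound.

Our first contribution is a formula for the test margins on both classes, valid simultaneously for all tails $z^{-\alpha}$ and all weights (Theorem~\ref{t:main}). In place of \eqref{e:old} it needs only $\|\mu\|^2+d/n\ge C\log((1+n/d)/\delta)$. If the class sizes are $n_+\ge n_-$ and the noise has unit variance, the two margins are balanced by the weight
\[
\ws=\tau\left(\frac{\|\mu\|^2+d/n_-}{\|\mu\|^2+d/n_+}\right)^{\alpha+1}.
\]
As the signal grows, $\ws$ moves from $\tau^{\alpha+2}$ down to the unbiased weight $\tau$.

Next, we show that for Gaussian clusters this weight has test error
\[
\exp\left(-\frac{1+o(1)}{2}\cdot\frac{\|\mu\|^4}{2\|\mu\|^2+d/n_++d/n_-}\right)
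\]
whenever the exponent diverges and $\log(1+n/d)=o(\|\mu\|^2)$ (Corollary~\ref{c:exponent}). We also compute what is lost with any smaller weight. For example, the unbiased weight retains a third of the optimal exponent at every signal strength once $\alpha\le1/\log\tau$.

Finally, we prove two converses. No algorithm that outputs a hyperplane through the origin has a better exponent (Theorem~\ref{t:lower}), and our assumption on $(n,d,\|\mu\|)$ is needed, up to its constant, for an accurate interpolator to exist (Proposition~\ref{p:sep}).

\section{Related Work}
Ji et al.\ \cite{JDST20} related the limiting direction of gradient descent to the regularization path, and Wang et al.\ \cite{WCHH22} used this to identify the limit for weighted polynomially-tailed losses. For $\alpha=1$ that limit is a version of weighted distance weighted discrimination \cite{MTA07,QZL10} with no slack or intercept. The generalization analysis of \cite{WCHH22} adapts the loss ratio method of Chatterji and Long \cite{CL21}. Behnia et al.\ \cite{BWT22} applied the same method to the vector-scaling loss of \cite{KPOT21}.

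Three later papers are closest to ours. Lai and Muthukumar \cite{LM23} showed that in high dimension, weighting a polynomial loss amounts to interpolating labels rescaled by $w^{1/(\alpha+2)}$. The exponent $\alpha+2$ in the nearly orthogonal regime is therefore due to them. In \cite{LM24} they proved the two-sided bounds described above, for general cost-sensitive margins and for group means that may be positively correlated. Mor and Carmon \cite{MC25} derived closed-form approximations for margin-adjusted classifiers by replacing the Gram matrix with its expectation, which they justify as $d\to\infty$ with $\|\mu\|^2\asymp\sqrt d$. The quantities $\|\mu\|^2+d/n_\pm$, and the rule that training margins should be proportional to them, appear in their work. We show that the expected Gram matrix predicts the test margins even when $n\gg d$, where the true Gram matrix is singular.

Lyu et al.\ \cite{LZZ25} studied margin rebalancing for the support vector machine with an intercept and opposite centers. They obtained exact limits when $n\asymp d$, and thresholds for consistency under polynomial scalings that include $n\gg d$. Stromberg et al.\ \cite{STS25} found dimension-dependent optimal weights for the square loss when $d/n$ tends to a constant below one. For balanced classes, the maximum margin classifier is analyzed in \cite{CGB21,MNS21,HVZ25}. The signal-to-noise ratio $\|\mu\|^4/(\|\mu\|^2+d/n)$ and minimax lower bounds for it appear in \cite{Nda22,MNS21}, and like those bounds ours places a prior on the centers. Our concentration argument borrows sparse nets and sorted blocks from compressed sensing \cite{BDDW08,CRT06}.

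\section{Setting}\label{s:setting}
We use the label shift model of \cite{WCHH22} and condition on the training labels. Let $I_+$ and $I_-$ index the positive and negative examples. Their sizes satisfy $n_+\ge n_-\ge1$, and we put $n=n_++n_-$ and $\tau=n_+/n_-$. The features are
\[
x_i=\mu_1+Uq_i\quad(i\in I_+),\qquad x_i=\mu_2+Uq_i\quad(i\in I_-).
\]
Here $U$ is an orthogonal matrix, $\|\mu_1\|=\|\mu_2\|=\|\mu\|>0$, and $\mu_1\cdot\mu_2=0$ except in Section~\ref{ss:angle}. The $q_i$ are independent copies of a vector $q\in\R^d$ with independent entries, each of which is $1$-sub-Gaussian (its moment generating function at $x$ is at most $e^{x^2/2}$). We assume that $D:=\E\|q\|^2\ge\tC d$ for a fixed $0<\tC\le1$, and note that $D\le d$. The \emph{Gaussian case} is $q\sim\mathsf N(0,I)$, where $D=d$.

Write $s=\|\mu\|^2$, $\nu_+=\mu_1$ and $\nu_-=-\mu_2$. For $k\in\{+,-\}$ and $i\in I_k$ we have $z_i:=y_ix_i=\nu_k+\xi_i$, where $\xi_i=y_iUq_i$. The \emph{test margins} of $\theta$ are $m_k(\theta):=\theta\cdot\nu_k$. At test time the two classes are equally likely, and $\Err[\theta]$ is the probability that $\mathrm{sign}(\theta\cdot x)\ne y$. For a unit vector $\theta$,
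\begin{equation}\label{e:err}
\Err[\theta]\le\frac12\sum_k e^{-[m_k(\theta)]_+^2/2},\qquad
\Err[\theta]=\frac12\sum_k\Phi(-m_k(\theta))\ \text{ in the Gaussian case}.
\end{equation}

\paragraph{Classifiers.} Let $w_i=1$ on $I_+$ and $w_i=w>0$ on $I_-$. For separable data and $0<\alpha<\infty$, define
\begin{equation}\label{e:def}
\hth_{\alpha,w}:=\argmin\Big\{\sum_{i=1}^n w_i(z_i\cdot\theta)^{-\alpha}\;:\;\|\theta\|\le1,\ z_i\cdot\theta>0\text{ for all }i\Big\}.
\end{equation}
The minimizers form a nonempty convex subset of the unit sphere, so there is exactly one. Consider a convex, differentiable, strictly decreasing loss that equals $(z-\beta+1)^{-\alpha}$ for $z\ge\beta$. It is shown in \cite{WCHH22} that gradient descent on the weighted loss, with a small enough step size, converges in direction to $\hth_{\alpha,w}$. Our proofs use only \eqref{e:def}.

We also write $\hth_{\infty,w}$ for the direction of the shortest $\theta$ with $z_i\cdot\theta\ge w_i$ for all $i$. This is the cost-sensitive support vector machine, and $\hth_{\infty,1}$ is the maximum margin classifier.

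\paragraph{Assumption.} Given a failure probability $0<\delta\le1/e$, we assume that
\begin{equation}\label{e:A}
\|\mu\|^2+\frac dn\ \ge\ C\log\Big(\frac{1+n/d}{\delta}\Big).\tag{A}
\end{equation}
This holds for every $\mu$ if $d\ge2Cn\log(1/\delta)$, and for every $d$ if $\|\mu\|^2\ge C\log(2n/\delta)$.

\paragraph{Notation.} We write $\Phi$ for the standard normal distribution function and $[x]_+=\max\{x,0\}$. The positive constants $c,c'$ may change from line to line and depend only on $\tC$. The constant $C$ is large enough in terms of $\tC$. Set
\[
A_k=s+\frac D{n_k},\qquad \rho=\frac{A_-}{A_+},\qquad L=\log\frac1\delta,\qquad
t=\sqrt{\log\Big(1+\frac{ns}d\Big)+L},\qquad \eps=\frac t{\sqrt{A_+}} .
\]
Thus $A_k$ is the expected squared norm of the sample mean of class $k$. We call $\rho\in[1,\tau]$ the \emph{effective imbalance}. Since $\log(1+s)\le\sqrt s$,
\begin{equation}\label{e:t}
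t^2\le\sqrt s+[\log(n/d)]_++L .
\end{equation}
Together with $A_+\ge\tC(s+d/n)$, this shows that \eqref{e:A} implies $\eps^2\le2/(\tC\sqrt C)$. Hence $\eps$ is smaller than any given constant once $C$ is large.

\section{Theoretical Results}
For $\alpha<\infty$ let $\ws=\tau\rho^{\alpha+1}$ and $\chi=(w/\ws)^{1/(\alpha+2)}$. For $\alpha=\infty$ let $\ws=\rho$ and $\chi=w/\ws$. The loss and the weight enter our bounds only through $\chi$. Define
\begin{equation}\label{e:kappa}
\kappa_+=\frac s{\sqrt{A_++\chi^2A_-}},\qquad \kappa_-=\chi\kappa_+,\qquad \ks=\frac s{\sqrt{A_++A_-}} .
\end{equation}
At $w=\ws$ we have $\kappa_+=\kappa_-=\ks$. As $w$ ranges over $(0,\infty)$, the pair $(\kappa_+,\kappa_-)$ traces the positive quarter of the ellipse $A_+\kappa_+^2+A_-\kappa_-^2=s^2$.

\subsection{Test Margins for Every Tail and Every Weight}
\begin{theorem}\label{t:main}
Under \eqref{e:A}, with probability at least $1-\delta$ the data is linearly separable and, simultaneously for all $\alpha\in(0,\infty]$, $w>0$ and $k\in\{+,-\}$,
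\begin{align}
|m_k(\hth_{\alpha,w})-\kappa_k|&\le c\eps\|\mu\|,\label{e:two}\\
m_k(\hth_{\alpha,w})&\ge\kappa_k-\frac{ct}{\|\mu\|}(\kappa_++\kappa_-)-c\eps^2\|\mu\|.\label{e:one}
\end{align}
In particular, for every $\alpha$,
\begin{equation}\label{e:opt}
\Err[\hth_{\alpha,\ws}]\le\exp\left(-\frac12\Big[\Big(1-\frac{2ct}{\|\mu\|}\Big)\ks-c\eps^2\|\mu\|\Big]_+^2\right).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{a:main}. It rests on two observations. First, the classifier is a \emph{nonnegative} combination of the $z_i$, and on nonnegative vectors the Gram matrix is close to its expectation under \eqref{e:A} alone. Second, Jensen's inequality turns the optimality conditions into two inequalities for each class that do not involve $\alpha$. We never need the losses of individual examples to be comparable.

The error terms satisfy $\eps\|\mu\|\le t$ and $\eps^2\|\mu\|\le t^2/\|\mu\|$. So if $\ks\to\infty$ and $\log(1+n/d)=O(\|\mu\|)$, then \eqref{e:t} and \eqref{e:opt} with $L=\|\mu\|$ give
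\[
\Err[\hth_{\alpha,\ws}]\le\exp\big(-(1-o(1))\ks^2/2\big)
\]
with probability tending to one, for any level of imbalance.

\paragraph{Recovering the earlier bound.} Suppose that $d\ge ns$ and $s\ge C\tau L$, which is weaker than \eqref{e:old}. Then $\rho\asymp\tau$, $\ks^2\asymp ns^2/(\tau d)$ and $\eps\|\mu\|/\ks=t\sqrt{(1+\rho)/s}\le2/\sqrt C$. If $\alpha=1$ and $w\in[\tau^3/2,2\tau^3]$, then $\chi\asymp1$. Now \eqref{e:err} and \eqref{e:two} give the bound $\exp(-cn\|\mu\|^4/(\tau d))$ of \cite{WCHH22}.

\paragraph{Choosing the weight from data.} Let $\widehat\rho$ be the squared norm of the minority sample mean divided by that of the majority sample mean. On the event of the theorem, $\widehat\rho=\rho(1+O(\eps))$ by \eqref{E2} below. Using $\widehat\rho$ in the formula for $\ws$ gives $\chi=1+O(\eps)$, and hence $\kappa_\pm=\ks(1+O(\eps))$. The theorem applies to this random weight because it is uniform in $w$.

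\subsection{The Exact Error Exponent for Gaussian Clusters}
In the Gaussian case we obtain a sharp two-sided bound on the whole range \eqref{e:A}.
\begin{theorem}\label{t:gauss}
In the Gaussian case, assume \eqref{e:A} and fix $\alpha\in(0,\infty]$ and $0<w\le\ws$. Let $\zeta=c(\eps\ks+\sqrt L)$. With probability at least $1-\delta$ the data is separable and
\[
\tfrac12\Phi(-\kappa_--\zeta)\le\Err[\hth_{\alpha,w}]\le\Phi(-\kappa_-+\zeta).
\]
\end{theorem}
\begin{corollary}\label{c:exponent}
Consider any sequence of Gaussian problems with $\ks\to\infty$ and $\log(1+n/d)=o(\|\mu\|^2)$. Let $\alpha$ and $w\le\ws$ vary arbitrarily along the sequence. Then
\[
-\log\Err[\hth_{\alpha,w}]=\Big(\frac{1+\rho}{\chi^{-2}+\rho}+o_{\mathbb P}(1)\Big)\frac{\ks^2}2 .
\]
\end{corollary}
Both statements are proved in Appendix~\ref{a:gauss}. We call $(1+\rho)/(\chi^{-2}+\rho)$ the \emph{efficiency} of the classifier. It takes the following values.
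\begin{center}
\begin{tabular}{lll}
\toprule
Loss & Weight & Efficiency\\
\midrule
any $\alpha$ & $w=\ws$ & $1$\\
$\alpha<\infty$ & $\tau\rho^{\alpha/2}\le w\le\tau\rho^{\alpha+1}$ & at least $1/2$\\
$\alpha<\infty$ & $w=\tau$ & $(1+1/\rho)/(1+\rho^{\alpha/(\alpha+2)})$\\
$\alpha\le1/\log\tau$ & $w=\tau$ & at least $1/3$\\
maximum margin & $w=1$ & $1/\rho$\\
\bottomrule
\end{tabular}
\end{center}
When $\alpha=1$ and $\rho\asymp\tau$, every weight between $\tau^{3/2}$ and $\tau^3$ therefore has $\min_k\kappa_k\asymp\ks$. The cube is the upper end of this window.

When the signal is stronger, the cube can be much too large. Take Gaussian clusters with $d=n$, $n_-=\|\mu\|^2=\sqrt n$ and $\alpha=1$. Then $\rho\to2$, and the weight $\ws\sim4\tau$ has error $\exp(-(1+o_{\mathbb P}(1))\sqrt n/6)$. For $w=\tau^3$ we have $\chi\asymp n^{1/3}$ and $\kappa_+\to0$. With $\delta=1/n$, inequality \eqref{e:two} gives $m_+\le c\sqrt{\log n}$, so the error is at least $n^{-c}$.

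\subsection{Lower Bounds for Every Linear Classifier}
The next theorem shows that no algorithm can move the test margins appreciably outside the ellipse traced by importance weighting.
\begin{theorem}\label{t:lower}
In the Gaussian case, assume \eqref{e:A}, fix $\chi>0$ and define $\kappa_\pm$ by \eqref{e:kappa}. Consider any algorithm, possibly randomized and given $\|\mu\|$, that outputs a unit vector $\theta$. There are orthogonal centers of norm $\|\mu\|$ for which, with probability at least $1-\delta$,
\[
\min_k\big(m_k(\theta)-\kappa_k\big)\le c\sqrt L .
\]
For $\chi=1$ this implies $\Err[\theta]\ge\frac12\Phi(-\ks-c\sqrt L)$.
\end{theorem}
With $L=\ks$, we conclude that in the setting of Corollary~\ref{c:exponent} the minimax error exponent is $(1+o(1))\ks^2/2$. It is attained by $\hth_{\alpha,\ws}$ for every $\alpha$.

The following proposition does not assume \eqref{e:A}. It shows that only the constant in \eqref{e:A} can be improved if one asks for an accurate interpolator.
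\begin{proposition}\label{p:sep}
In the Gaussian case, with probability at least $1-\delta$, every unit vector $\theta$ that separates the training data satisfies
\[
2[m_+(\theta)]_+^2\ge\log(n/d)-cL .
\]
On this event, if some separating $\theta$ has $\Err[\theta]\le\delta$, then $\|\mu\|^2\ge c'\log((1+n/d)/\delta)$.
\end{proposition}
Both results are proved in Appendix~\ref{a:lower}.

\subsection{Centers That Are Not Orthogonal}\label{ss:angle}
The margin formula extends to other angles between the centers. Let
\[
r=\nu_+\cdot\nu_-,\qquad H=\begin{pmatrix}A_+&r\\ r&A_-\end{pmatrix}.
\]
We say that $a=(a_+,a_-)$ \emph{matches} $(\alpha,w)$ if $a$ and $\gamma:=Ha$ have positive entries, $a^\top Ha=1$, and
\begin{equation}\label{e:match}
w=\tau\,\frac{a_-}{a_+}\Big(\frac{\gamma_-}{\gamma_+}\Big)^{\alpha+1}\quad\text{if }\alpha<\infty,\qquad
w=\frac{\gamma_-}{\gamma_+}\quad\text{if }\alpha=\infty .
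\end{equation}
For finite $\alpha$, exactly one $a$ matches each $w$. Indeed $\det H>0$, so the first expression increases from $0$ to $\infty$ as $a_-/a_+$ runs over the interval on which $a$ and $\gamma$ are positive.
\begin{theorem}\label{t:angle}
Let $|r|\le(1-h)\sqrt{A_+A_-}$ for a fixed $h\in(0,1]$, and allow $c$ and $C$ to depend on $h$. Under \eqref{e:A}, with probability at least $1-\delta$ the data is separable and, for all $(\alpha,w)$ with a matching $a$,
\[
|m_+(\hth_{\alpha,w})-(sa_++ra_-)|\le c\eps\|\mu\|,\qquad |m_-(\hth_{\alpha,w})-(sa_-+ra_+)|\le c\eps\|\mu\| .
\]
\end{theorem}
The proof is in Appendix~\ref{a:main}. If $D\ge ns$, as in \cite{LM24}, the condition on $r$ holds with $h=1/2$ for every angle.

\section{Conclusion}
For Gaussian clusters under label shift, importance weighting with any polynomially-tailed loss attains the best error exponent available to a hyperplane through the origin. The weight that does so is governed by the effective imbalance $\rho$, which can be read off the two sample means. Some limits remain. Our lower bound does not cover classifiers with an intercept. For general sub-Gaussian noise, our bound reaches the Gaussian constant under the stronger condition $\log(1+n/d)=O(\|\mu\|)$. We also determine the exponent of the error only, and leave its prefactor open.

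\appendix
\section{Proof of Theorems~\ref{t:main} and~\ref{t:angle}}\label{a:main}
We work under the assumptions of Theorem~\ref{t:angle}. Orthogonal centers correspond to $r=0$ and $h=1$.

For $\lambda\in\R^n$ put $z(\lambda)=\sum_i\lambda_iz_i$ and $\xi(\lambda)=\sum_i\lambda_i\xi_i$. Let $\lambda^k$ be $\lambda$ with the entries outside $I_k$ set to zero, let $\Lambda_k=\sum_{i\in I_k}\lambda_i$, and let $\Lambda=(\Lambda_+,\Lambda_-)$. For $\lambda,\lambda'\ge0$ define
\[
N_k^2=s\Lambda_k^2+D\|\lambda^k\|^2,\qquad N(\lambda)^2=N_+^2+N_-^2,\qquad
K(\lambda,\lambda')=\sum_{j,k}\Lambda_j\Lambda'_k\,\nu_j\cdot\nu_k+D\,\lambda\cdot\lambda' .
\]
The form $K$ is the expected Gram matrix of the $z_i$. By Cauchy--Schwarz and the bound on $r$,
\begin{equation}\label{e:basic}
N_k^2\ge A_k\Lambda_k^2,\qquad K(\lambda,\lambda)=N(\lambda)^2+2r\Lambda_+\Lambda_-\ge hN(\lambda)^2 .
\end{equation}
Let $\pi^k$ be the uniform probability vector on $I_k$, and let $u_k=z(\pi^k)$. Then $N(\pi^k)=\sqrt{A_k}$ and $K(\pi^k,\lambda)=(H\Lambda)_k$. Finally, put $\eps_k=t/\sqrt{A_k}\le\eps$ and $R(\lambda)=\eps_+N_++\eps_-N_-$.

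We will use two standard tail bounds. Let $B(v,v')=\xi(v)\cdot\xi(v')-D\,v\cdot v'$. For fixed unit vectors $v,v'\in\R^n$ and $x>0$, each of the inequalities
\begin{equation}\label{e:tails}
|\nu_j\cdot\xi(v)|\le\sqrt{2sx},\qquad |B(v,v')|\le c(\sqrt{dx}+x)
\end{equation}
fails with probability at most $2e^{-x}$. The first holds because $U^\top\xi(v)$ has independent $1$-sub-Gaussian entries. The second is Bernstein's inequality \cite[Lemma~2.7.7 and Theorem~2.8.1]{Ver18}, since $B(v,v')$ is a sum of $d$ independent centered products of $1$-sub-Gaussian variables.

The first lemma extends these bounds to all nonnegative vectors.
\begin{lemma}\label{l:conc}
There is a constant $c_0$ such that, with probability at least $1-\delta$, for all $\lambda,\lambda'\ge0$ and $j\in\{+,-\}$,
\begin{align}
|\nu_j\cdot\xi(\lambda)|&\le c_0\sqrt s\,R(\lambda),\tag{E.1}\label{E1}\\
|z(\lambda)\cdot z(\lambda')-K(\lambda,\lambda')|&\le c_0\eps N(\lambda)N(\lambda'),\tag{E.2}\label{E2}\\
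|u_j\cdot z(\lambda)-(H\Lambda)_j|&\le c_0\sqrt{A_j}\,R(\lambda).\tag{E.3}\label{E3}
\end{align}
\end{lemma}
\begin{proof}
Let $M=D+s$ and $b_k=\lceil D/A_k\rceil\in[1,n_k]$. Then
\[
M/2\le b_kA_k\le2M,\qquad \log(n_k/b_k)\le\log(1+n_ks/D)\le ct^2 .
\]
For each subset of $I_k$ of size $b_k$, take a $1/2$-net of the unit vectors supported on it, with at most $5^{b_k}$ elements. Let $T_k$ be the union of these nets. Then $|T_k|\le(5en_k/b_k)^{b_k}\le\exp(cb_kt^2)$. By repeatedly approximating the residual, any $v$ supported on at most $b_k$ indices of $I_k$ is a nonnegative combination of elements of $T_k$ with total coefficient at most $2\|v\|$.

Given $\lambda\ge0$, sort its entries on $I_k$ in decreasing order and cut them into consecutive blocks of size $b_k$, the last of which may be shorter. Each entry outside the first block is at most the average of the preceding block. The Euclidean norms of the blocks therefore sum to at most $\|\lambda^k\|+\Lambda_k/\sqrt{b_k}$. Since $\Lambda_k\ge\|\lambda^k\|$, we have $\|\lambda^k\|\le N_k/\sqrt M$. By \eqref{e:basic}, $\Lambda_k/\sqrt{b_k}\le\sqrt2N_k/\sqrt M$. Hence
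\begin{equation}\label{e:hull}
\lambda^k\text{ is a nonnegative combination of elements of }T_k\text{ with total coefficient}\le5N_k/\sqrt M .
\end{equation}

For each $k$, apply \eqref{e:tails} with $x=c'b_kt^2$ to every $v\in T_k$. Let $v'$ range over the two unit vectors $\sqrt{n_j}\,\pi^j$ and over each $T_j$ with $b_j\le b_k$. There are at most $\exp(cb_kt^2)$ inequalities for this $k$, and $b_kt^2\ge L\ge1$. So for a large enough $c'$ all of them hold, for both $k$, with probability at least $1-\delta$. Since $b_kt^2\le2M\eps_k^2$, $d\le M/\tC$ and $\eps_k\le1$, they give
\[
|\nu_j\cdot\xi(v)|\le c\eps_k\sqrt{sM},\qquad|B(v,v')|\le c\eps_kM .
\]
Now use \eqref{e:hull}, the symmetry and bilinearity of $B$, and $M/n_j\le A_j$. We obtain \eqref{E1} together with
\[
|B(\lambda,\lambda')|\le c\eps N(\lambda)N(\lambda'),\qquad|B(\lambda,\pi^j)|\le c\sqrt{A_j}\,R(\lambda).
\]
It remains to expand
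\[
z(\lambda)\cdot z(\lambda')-K(\lambda,\lambda')=\sum_k\Lambda_k\,\nu_k\cdot\xi(\lambda')+\sum_k\Lambda'_k\,\nu_k\cdot\xi(\lambda)+B(\lambda,\lambda').
\]
Since $\sqrt s\,\Lambda_k\le N_k$ and $R(\lambda)\le2\eps N(\lambda)$, this proves \eqref{E2}. For \eqref{E3}, take $\lambda'=\pi^j$ and note that $R(\pi^j)=t$. The first sum is then at most $ct\sqrt s\sum_k\Lambda_k\le c\sqrt s\,R(\lambda)$ in absolute value, by \eqref{e:basic}. The second obeys the same bound by \eqref{E1}, and $s\le A_j$.
\end{proof}

For the rest of this section we assume that the event of Lemma~\ref{l:conc} occurs and that $c_0\eps\le h/2$. By \eqref{e:basic} and \eqref{E2},
\begin{equation}\label{e:coercive}
\|z(\lambda)\|^2\ge hN(\lambda)^2/2\qquad\text{for all }\lambda\ge0 .
\end{equation}
Thus the convex hull of the $z_i$ does not contain the origin, and the data is separable. Everything that follows is deterministic, so it holds for all $(\alpha,w)$ at once. Fix $(\alpha,w)$ and a matching $a$, and write $\hth=\hth_{\alpha,w}$.

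The next lemma contains all that we need to know about the loss.
\begin{lemma}\label{l:kkt}
There is a $\lambda\ge0$ such that $\theta:=z(\lambda)$ is a positive multiple of $\hth$ and, for both $k$,
\begin{align}
\Lambda_k\le a_k\ &\Longrightarrow\ u_k\cdot\theta\ge\gamma_k,\label{P1}\\
z(\lambda^k)\cdot\theta&\le\gamma_k\max\{a_k,\Lambda_k\}.\label{P2}
\end{align}
\end{lemma}
\begin{proof}
If $\alpha=\infty$, let $\theta$ minimize $\|\theta\|^2/2$ subject to $z_i\cdot\theta\ge\gamma_k$ for all $k$ and $i\in I_k$, and let $\lambda$ be a vector of Lagrange multipliers. Feasibility gives \eqref{P1}. Complementary slackness gives $z(\lambda^k)\cdot\theta=\gamma_k\Lambda_k$, and hence \eqref{P2}.

Let $\alpha<\infty$. At the minimizer of \eqref{e:def}, the vector $\sum_iw_i(z_i\cdot\hth)^{-\alpha-1}z_i$ is a multiple of $\hth$. Taking the inner product with $\hth$ shows that the multiple is positive. By \eqref{e:match}, the weight $w_i$ for $i\in I_k$ equals $a_k\gamma_k^{\alpha+1}/n_k$ times a factor common to both classes. Multiplying $\hth$ by $\sigma>0$ multiplies the sum by $\sigma^{-\alpha-1}$. For a suitable $\sigma$, the vector $\theta=\sigma\hth$ therefore satisfies $\theta=z(\lambda)$ with
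\[
\lambda_i=\frac{a_k}{n_k}\,g_i^{-\alpha-1},\qquad g_i=\frac{z_i\cdot\theta}{\gamma_k}>0\qquad(i\in I_k).
\]
Let $\langle\cdot\rangle$ denote the average over $I_k$. Jensen's inequality gives
\[
\frac{\Lambda_k}{a_k}=\langle g^{-\alpha-1}\rangle\ge\Big(\frac{u_k\cdot\theta}{\gamma_k}\Big)^{-\alpha-1},\qquad
z(\lambda^k)\cdot\theta=a_k\gamma_k\langle g^{-\alpha}\rangle\le a_k\gamma_k\Big(\frac{\Lambda_k}{a_k}\Big)^{\alpha/(\alpha+1)} .
\]
These imply \eqref{P1} and \eqref{P2}, respectively.
\end{proof}

From now on $\lambda$ and $\theta$ are as in Lemma~\ref{l:kkt}, and $N=N(\lambda)$. Put $\Delta=\Lambda-a$ and $|\Delta|^2=\sum_kA_k\Delta_k^2$. We show that the class totals $\Lambda$ are close to $a$.
\begin{lemma}\label{l:stable}
We have $N\le c$, $|\Delta|\le c\eps$ and $\big|\|\theta\|-1\big|\le c\eps$.
\end{lemma}
\begin{proof}
Let $\eta=c_0\eps N$. We claim that for both $k$,
\begin{equation}\label{e:claim}
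\Delta_k(H\Delta)_k\le\eta\sqrt{A_k}\,|\Delta_k|+\eta^2/4 .
\end{equation}

\textbf{Case 1 ($\Delta_k\le0$).} By \eqref{P1} and \eqref{E2} with $\lambda'=\pi^k$, we have $(H\Lambda)_k\ge\gamma_k-\eta\sqrt{A_k}$. That is, $(H\Delta)_k\ge-\eta\sqrt{A_k}$, which gives \eqref{e:claim}.

\textbf{Case 2 ($\Delta_k>0$).} Let $V=(N_k^2-A_k\Lambda_k^2)^{1/2}$. Then $K(\lambda^k,\lambda)=\Lambda_k(H\Lambda)_k+V^2$ and $N_k\le\sqrt{A_k}\Lambda_k+V$. By \eqref{P2} and \eqref{E2}, $K(\lambda^k,\lambda)\le\gamma_k\Lambda_k+\eta N_k$. Therefore
\[
\Lambda_k(H\Delta)_k\le\eta\sqrt{A_k}\Lambda_k+\eta V-V^2\le\eta\sqrt{A_k}\Lambda_k+\eta^2/4 .
\]
Multiplying by $\Delta_k/\Lambda_k\in(0,1)$ gives \eqref{e:claim}.

Summing \eqref{e:claim} over $k$ yields $h|\Delta|^2\le\Delta^\top H\Delta\le\sqrt2\eta|\Delta|+\eta^2/2$. Hence $|\Delta|\le c\eps N$.

Next, $\gamma\cdot a=1$, and Cauchy--Schwarz for the form $H$ gives $\gamma_k\le\sqrt{A_k}$. Summing \eqref{P2} over $k$ and using \eqref{e:coercive}, we find
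\[
hN^2/2\le\|\theta\|^2\le\sum_k\gamma_k(a_k+|\Delta_k|)\le1+\sqrt2|\Delta|\le1+c\eps N .
\]
It follows that $N\le c$, $|\Delta|\le c\eps$ and $\|\theta\|^2\le1+c\eps$. In the other direction, \eqref{E2} and \eqref{e:basic} give
\[
\|\theta\|^2\ge\Lambda^\top H\Lambda-c\eps\ge1+2\gamma\cdot\Delta-c\eps\ge1-c'\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:angle}]
We have $\theta\cdot\nu_+=s\Lambda_++r\Lambda_-+\nu_+\cdot\xi(\lambda)$. By \eqref{E1} and Lemma~\ref{l:stable}, the last term is at most $c\eps\sqrt s$ in absolute value. Since $|r|\le s\le\sqrt{sA_k}$, replacing $\Lambda$ by $a$ changes the other terms by at most $\sqrt{2s}\,|\Delta|\le c\eps\sqrt s$. Finally, $\|\hth-\theta\|=\big|\|\theta\|-1\big|\le c\eps$. The same argument applies to $\nu_-$.
\end{proof}

Now let $r=0$. The vector $a=(\kappa_+,\kappa_-)/s$ has $a^\top Ha=1$, $a_-/a_+=\chi$ and $\gamma_-/\gamma_+=\chi\rho$, so it matches $(\alpha,w)$. Put $p_k=\sqrt{A_k}\,a_k$. Then
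\begin{equation}\label{e:p}
p_+^2+p_-^2=1,\qquad \gamma_k=\sqrt{A_k}\,p_k,\qquad\kappa_k=sp_k/\sqrt{A_k}.
\end{equation}
One of the $p_k$ may be very small, and the next lemma gives an error term that reflects this.
\begin{lemma}\label{l:fine}
If $r=0$, then $R(\lambda)\le\eps_+p_++\eps_-p_-+c\eps^2$ and, for both $k$,
\[
\min\Big\{\sqrt{A_k}\Lambda_k,\ \frac{u_k\cdot\theta}{\sqrt{A_k}}\Big\}\ge p_k-c_0R(\lambda).
\]
\end{lemma}
\begin{proof}
Here $K(\lambda^k,\lambda)=N_k^2$. So \eqref{E2}, \eqref{P2}, \eqref{e:basic} and $N\le c$ give $N_k^2-c\eps N_k\le p_k\max\{p_k,N_k\}$. Hence $N_k\le p_k+c\eps$, which proves the first claim. By \eqref{P1}, at least one of the two numbers in the minimum is at least $p_k$. By \eqref{E3}, they differ by at most $c_0R(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Inequality \eqref{e:two} is Theorem~\ref{t:angle} with $r=0$. By Lemma~\ref{l:fine}, \eqref{E1} and $s\le A_k$,
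\[
\theta\cdot\nu_k=s\Lambda_k+\nu_k\cdot\xi(\lambda)\ge\kappa_k-2c_0\sqrt s\,R(\lambda)\ge\kappa_k-\frac{ct}{\sqrt s}(\kappa_++\kappa_-)-c\eps^2\sqrt s ,
\]
where the last step uses $\eps_jp_j=t\kappa_j/s$. Divide by $\|\theta\|=1+O(\eps)$. This changes the constants and costs a further $c\eps\kappa_k\le ct\kappa_k/\sqrt s$, which proves \eqref{e:one}. Inequality \eqref{e:opt} follows from \eqref{e:one} and \eqref{e:err}.
\end{proof}

\section{Proof of Theorem~\ref{t:lower} and Proposition~\ref{p:sep}}\label{a:lower}
From here on the noise is Gaussian and $r=0$. We first show that when the centers are random, the test margins of any algorithm are determined by its average training margins.
\begin{lemma}\label{l:post}
Assume \eqref{e:A}, and let $(\nu_+,\nu_-)$ be uniformly distributed over orthogonal pairs of vectors of norm $\sqrt s$. Let $\theta$, with $\|\theta\|\le1$, be a function of the sample and of independent randomness. With probability at least $1-\delta$,
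\begin{equation}\label{e:post}
\max_k\Big|m_k(\theta)-\frac s{A_k}u_k\cdot\theta\Big|\le c\sqrt L,\qquad
\Big(\sum_k\frac{(u_k\cdot\theta)^2}{A_k}\Big)^{1/2}\le1+c\sqrt{\frac L{A_+}} .
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{e:tails} with $x=cL$ to the vectors $\sqrt{n_k}\,\pi^k$, and recall that $L\le\eps^2A_+$. With probability at least $1-\delta/2$, for all $j,k$ we have $\|\xi(\pi^k)\|^2\le c(d+L)$ and
\[
|\nu_k\cdot u_j-s\mathbf 1_{j=k}|\le c\sqrt{sL},\qquad
|u_k\cdot u_j-A_k\mathbf 1_{j=k}|\le c\sqrt{L\min\{A_j,A_k\}} .
\]
The Gram matrix of the two vectors $u_k/\sqrt{A_k}$ is then within $c\sqrt{L/A_+}\le1/2$ of the identity in operator norm. This proves the second inequality.

For the first we must bound $\theta\cdot f_k$, where
\[
f_k=\nu_k-\frac s{A_k}u_k=\frac d{n_kA_k}\nu_k-\frac s{A_k}\xi(\pi^k).
\]
Since $A_k\ge2\sqrt{sd/n_k}$, we have $\|f_k\|\le c\sqrt{d+L}$. This suffices if $d\le4L$, so assume that $d>4L$. Let $\Pi$ be the orthogonal projection onto the span of $u_+$ and $u_-$, which is almost surely a plane. The estimates above give $|f_k\cdot u_j|/\sqrt{A_j}\le c\sqrt L$ for both $j$. Hence $\|\Pi f_k\|\le c\sqrt L$.

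Given the sample and the randomness of the algorithm, the centers have density proportional to $\exp(\sum_kn_k\,\nu_k\cdot u_k)$ with respect to the prior. Their conditional law is therefore invariant under every orthogonal map that fixes $u_+$ and $u_-$. So $(I-\Pi)f_k=(I-\Pi)\nu_k$ is conditionally spherically symmetric in a space of dimension $d-2$, while $\theta$ is fixed. A uniform unit vector in $\R^{d-2}$ has inner product larger than $\sqrt{2x/(d-2)}$ with a fixed unit vector with probability at most $e^{-x}$. Thus, outside a further event of probability $\delta/2$, for both $k$,
\[
|\theta\cdot(I-\Pi)f_k|\le c\|f_k\|\sqrt{L/d}\le c'\sqrt L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
By Lemma~\ref{l:post} and averaging, there is a fixed pair of centers for which \eqref{e:post} holds with probability at least $1-\delta$. Let $p_k=\sqrt{A_k}\,\kappa_k/s$, so that $p_+^2+p_-^2=1$. By the second inequality of \eqref{e:post}, some $k$ satisfies $u_k\cdot\theta/\sqrt{A_k}\le p_k(1+c\sqrt{L/A_+})$. For this $k$, the first inequality gives
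\[
m_k(\theta)\le\kappa_k\big(1+c\sqrt{L/A_+}\big)+c\sqrt L\le\kappa_k+2c\sqrt L ,
\]
because $\kappa_k\le\sqrt s\le\sqrt{A_+}$. The bound on the test error follows from \eqref{e:err}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sep}]
The halfspaces $\{z:z\cdot\theta\le0\}$ form a class of VC dimension $d$. Apply the uniform law of large numbers for VC classes \cite[Theorem~8.3.23]{Ver18} and the bounded differences inequality to the $n_+\ge n/2$ positive examples. With probability at least $1-\delta$, the empirical and true probabilities of every such halfspace differ by at most $c\sqrt{(d+L)/n}$. For a separating unit vector $\theta$ the empirical probability is zero, so
\[
c'e^{-[m_+(\theta)]_+^2}\le\Phi(-m_+(\theta))\le c\sqrt{(d+L)/n}\le c\sqrt{de^L/n}.
\]
Taking logarithms proves the first claim. As $m_k(\theta)\le\sqrt s$, it implies $\log(n/d)\le2s+cL$. If moreover $\Err[\theta]\le\delta$, then $\Phi(-\sqrt s)\le\delta\le1/e$, and hence $L\le cs$. These two bounds give the second claim.
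\end{proof}

\section{Proof of Theorem~\ref{t:gauss} and Corollary~\ref{c:exponent}}\label{a:gauss}
\begin{proof}[Proof of Theorem~\ref{t:gauss}]
Write $\hth=\hth_{\alpha,w}$, with $\hth=0$ on data that is not separable, and let $m_k=m_k(\hth)$. Applying an orthogonal map to the data applies the same map to $\hth$. The joint law of $(m_k,u_k\cdot\hth)_k$ is therefore the same for all orthogonal pairs of centers of norm $\sqrt s$. Consequently the first inequality of \eqref{e:post} holds for $\hth$, with the same probability, when the centers are fixed. We intersect this event with those of Lemma~\ref{l:conc} and Proposition~\ref{p:sep}, each at level $\delta/3$, which affects only the constants. Let $\lambda$ and $\theta$ be as in Lemma~\ref{l:kkt}.

\emph{The minority class.} By \eqref{E3} and Lemma~\ref{l:stable}, $|u_-\cdot\hth/\sqrt{A_-}-p_-|\le c\eps$. Since $s/\sqrt{A_-}\le\sqrt2\ks$, it follows from \eqref{e:p} and \eqref{e:post} that
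\begin{equation}\label{e:minor}
|m_--\kappa_-|\le c(\eps\ks+\sqrt L).
\end{equation}

\emph{The majority class.} We claim that
\begin{equation}\label{e:major}
m_+\ge\ks-c(\eps\ks+\sqrt L).
\end{equation}
We may assume that $m_+<\ks$. Note that $\eps_-s/\sqrt{A_+}=\eps s/\sqrt{A_-}\le\sqrt2\eps\ks$ and $\eps^2s/\sqrt{A_+}\le\eps t$. Lemma~\ref{l:fine} thus gives
\[
\frac s{A_+}u_+\cdot\theta\ge\frac s{\sqrt{A_+}}\big(p_+-c_0R(\lambda)\big)\ge(1-c\eps)\kappa_+-c\eps(\ks+t).
\]
Since $w\le\ws$, we have $\kappa_+\ge\ks$. Dividing by $\|\theta\|=1+O(\eps)$ and using \eqref{e:post}, we get
\[
m_+\ge\ks-c(\eps\ks+\eps t+\sqrt L).
\]
It remains to absorb $\eps t$, which is immediate if $t\le2\ks$. Because $\hth$ separates the data and $m_+<\ks$, Proposition~\ref{p:sep} and \eqref{e:t} give $t^2\le\sqrt s+2\ks^2+cL$. If $t>2\ks$, then $t^2\le2\sqrt s+2cL$, and so $\eps t=t^2/\sqrt{A_+}\le c'\sqrt L$. This proves \eqref{e:major}.

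As $\kappa_-\le\ks$, inequalities \eqref{e:minor} and \eqref{e:major} show that $|\min_km_k-\kappa_-|\le\zeta$. The theorem follows from \eqref{e:err}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:exponent}]
Take $L=\ks$, so that $\delta\to0$. Since $s\ge2\ks^2$, we have $L=o(s)$. Hence \eqref{e:A} eventually holds, and $\eps\to0$ by \eqref{e:t}. Thus $\zeta=o(\ks)$. Since $-\log\Phi(-x)=[x]_+^2/2+O(\log(2+|x|))$ and $\kappa_-\le\ks$, Theorem~\ref{t:gauss} gives $-\log\Err[\hth_{\alpha,w}]=\kappa_-^2/2+o(\ks^2)$ with probability at least $1-\delta$. Finally, $\kappa_-^2/\ks^2=(1+\rho)/(\chi^{-2}+\rho)$ by \eqref{e:kappa}.
\end{proof}

\end{document}
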